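# Conformal Prediction with an Imperfect Query Oracle: The Missing Mass Determines the Cost of Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor for a black-box generative model must decide how often to query, which sampled answers to keep, and when to abstain. Noorani, Kiyani, Pappas and Hassani derived principles for these decisions from the missing mass, assuming that the model samples from the true label distribution. We remove that assumption and determine how much calibration data the problem then requires. Our benchmark is the best sequential procedure that acts on the agreements among sampled answers, with miscoverage $\alpha$ and average query budget $B$. Coming within $\varepsilon$ of it takes $\exp\big(\Theta(D(B/\varepsilon)+\log(1/\alpha))\big)$ labelled prompts, where $D$ is an explicit functional of the generator's missing mass curve. The constants are universal, and one algorithm attains the bound for all curves while meeting both constraints in finite samples. For unrestricted generators, the minimax excess abstention rate with $n$ labelled prompts has order $\min\{1,B/\log^3 n\}$, and we attain it in polynomial time. Polynomially many labels suffice exactly when the missing mass curve is summable. We also show that calibrating a few thresholds can force abstention on almost every prompt when the optimal procedure almost never abstains.

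## 1 Introduction

Sampling a language model several times is a standard way to judge whether it can be trusted on a prompt. Conformal prediction turns the samples into a set with a coverage guarantee. Samples are expensive, however, and the correct answer may never appear among them.

Noorani, Kiyani, Pappas and Hassani [1] formalized this situation as *Conformal Prediction with Query Oracle* (CPQ). A prediction set may contain a fallback label `EE` ("everything else"), and the aim is to use it rarely under constraints on coverage and on the average number of queries. Their algorithm thresholds two Good–Turing statistics. Its coverage holds for any generator. Its efficiency analysis treats querying and set construction separately, at the population level, and assumes that the generator $\pi$ equals the true conditional law $p$.

That assumption excludes hallucination. A model that repeats one wrong answer has no missing mass, yet it never produces the label. When $\pi\ne p$, the relation between agreement and correctness has to be learned from labelled prompts. This raises the question: *how much calibration data is needed to learn the jointly optimal query policy and set map for an arbitrarily wrong generator?*

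The missing mass no longer identifies the optimal procedure, but we show that it determines the cost of learning one. Let $\theta(t)$ be the generator's own expected missing mass after $t$ draws, and put
$$
D(T)=\min_{s\in\{1,2,\dots\}}\Big\{\sqrt{T/s}+\sum_{t=1}^{s}\frac1t\sum_{u=0}^{t-1}\theta(u)\Big\}.
$$
Our contributions are as follows.

1. We characterize the calibration complexity of CPQ (Theorem 5.1). Over generators dominated by any nondegenerate missing mass curve, the number $n^*$ of labelled prompts needed for excess loss $\varepsilon$ satisfies
$$\log n^*\asymp D(B/\varepsilon)+\log(1/\alpha).$$
The lower bound holds even for learners that know $\pi$ and ignore the query budget.

2. We give an algorithm that attains this bound without knowing the curve (Section 4). It optimizes querying and set construction jointly, and it satisfies both constraints at every sample size.

3. For unrestricted generators we obtain the minimax excess $\min\{1,B/\log^3n\}$ in time polynomial in $n$, although the underlying stopping problem has superpolynomially many states (Theorem 4.2).

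4. We show that rules with a few tuned thresholds can be far from optimal with unlimited calibration data. They can abstain with probability about $1-\sqrt\alpha$ where about $\sqrt\alpha$ suffices (Proposition 5.2).

### 1.1 Related works

We discuss the closest methods here and the sources of our techniques in Section 6.

**Conformal language modeling.** Conformal language modeling [2], CPQ [1] and the recent TriCal [3] calibrate a few parameters of a prescribed sampling and filtering rule. They guarantee validity for imperfect generators, but do not compare their efficiency with the best sequential procedure. To our knowledge, no upper or lower bound for that comparison was known.

**Budgeted sampling.** Zheng and Zhu [4] choose an input-dependent sample count for continuous responses under coverage and budget constraints. Like us, they reuse subsamples of an offline pool and price the two constraints by duality. Their count is fixed before the test draws are seen. Huang, Ma and Zhou [5] study Bayesian stopping for the modal answer, given prior information on answer frequencies.

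## 2 Problem formulation

An *instance* consists of a law $p$ for $(X,Y)$, with a countably infinite label space, and an oracle $\pi$. Given $X$, the draws $Z_1,Z_2,\dots$ are i.i.d. from $\pi(\cdot\mid X)$ and independent of $Y$. We assume no relation between $p$ and $\pi$.

A *procedure* makes $\tau$ draws sequentially and may randomize. It then returns a subset $\mathcal C$ of the drawn labels, or it *abstains* by using `EE`, which always covers $Y$. Its loss and miscoverage indicator are
$$
(\ell,m)=\begin{cases}(1,\,0)&\text{if it abstains},\\ \big(|\mathcal C|/\lambda,\ \mathbf 1\{Y\notin\mathcal C\}\big)&\text{otherwise.}\end{cases}
$$
This is the objective of [1] divided by $\lambda$, with no charge for labels listed beside `EE`. For $\lambda=\infty$, the expected loss is the `EE` fraction. Write $J(A)$, $M(A)$ and $\bar\tau(A)$ for the expectations of $\ell$, $m$ and $\tau$ under a procedure $A$.

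Throughout, $\alpha\in(0,1/4]$, $B\ge3$ and $\lambda\in[2,\infty]$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**The benchmark.** The *pattern* of $t$ draws is the partition of $\{1,\dots,t\}$ that records which draws are equal. Its *profile* is the multiset of block sizes. A procedure is *agreement-based* if it sees only the evolving pattern and selects labels by selecting blocks. Examples are the finite-sample algorithm of [1], majority voting, and rules based on the empirical entropy of the answers. Define
$$
\mathrm{OPT}=\inf\{J(A):\ A\text{ agreement-based},\ M(A)\le\alpha,\ \bar\tau(A)\le B\}.
$$
The minimizer may depend on the instance and has no cap on its draws. Some restriction on the benchmark is necessary: one that reads $X$ could memorize random labels on arbitrarily many prompts.

A *learner* receives i.i.d. labelled pairs, may query the oracle offline, and outputs a procedure of any kind. It is *valid* if $\mathbb E\,m\le\alpha$ and $\mathbb E\,\tau\le B$ on every instance, where the expectations include the calibration data. Its *excess* is $\mathbb E\,\ell-\mathrm{OPT}$.

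**Missing mass classes.** Let $\rho$ be a probability measure on the real line, with atoms $\rho_y$ and nonatomic mass $\rho_{\rm c}$. Distributions on labels are a special case. Its missing mass curve is
$$\theta_\rho(t)=\rho_{\rm c}+\sum_y\rho_y(1-\rho_y)^t.$$
Set
$$
U_\rho(t)=\sum_{u=0}^{t-1}\theta_\rho(u),\qquad V_\rho(s)=\sum_{t=1}^s\frac{U_\rho(t)}t,\qquad D_\rho(T)=\min_{s\in\{1,2,\dots\}}\Big\{\sqrt{T/s}+V_\rho(s)\Big\}.
$$
Here $U_\rho(t)$ is the expected number of distinct values in $t$ draws. We abbreviate $D_{\pi(\cdot\mid X)}$ to $D_X$.

The class $\mathcal I(\rho)$ consists of the instances with $U_{\pi(\cdot\mid X)}(t)\le U_\rho(t)$ for all $t$, almost surely. It places no restriction on the true labels. For nonatomic $\rho$ it contains every instance. Let $n^*(\rho)$ be the least $n\ge2$ for which a valid learner with $n$ labelled pairs has excess at most $\varepsilon$ throughout $\mathcal I(\rho)$.

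## 3 Algorithmic Principles

The benchmark has an unbounded horizon, and even a fixed horizon has many profiles. One principle addresses each difficulty. Fix an integer $T\ge2$. All proofs are in Appendix A.

### 3.1 Principle 1: Query in Quadratically Growing Batches

Define a grid, ending at $T$, by
$$
t_0=0,\qquad t_i=\min\big\{T,\ t_{i-1}+1+\lfloor t_{i-1}^2/(2T)\rfloor\big\}.
$$
An agreement-based procedure is *batched* if it always stops at a grid time.

**Theorem 3.1 (Batching).** *For every agreement-based $A$ there is a batched $A'$ such that, on every instance,*
$$M(A')\le M(A),\qquad \bar\tau(A')\le\bar\tau(A),\qquad J(A')\le J(A)+2\bar\tau(A)/T.$$
*For $u\ge1$, at most $6T/u+2$ grid times lie in $[u,T]$.*

Batching wastes some draws. A small probability of abstaining early recovers all of them.

### 3.2 Principle 2: Replay Oversampled Calibration Prompts

The *marked pattern* of $T$ draws is their pattern together with the block equal to $Y$, if there is one. Its law $Q$ determines $J$, $M$ and $\bar\tau$ for every procedure that is agreement-based and makes at most $T$ draws. There are $e^{\Theta(\sqrt T)}$ profiles, so tabulating them gives a sample bound of $e^{O(\sqrt T)}$ for learning $Q$.

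We instead draw a *pool* of $2T$ answers for each of $n$ labelled prompts. Let $K_i$ be the law of the marked pattern obtained by drawing $T$ answers from pool $i$ in random order, without replacement. The *replay law* is
$$\widehat Q=\frac1n\sum_{i=1}^nK_i.$$

**Theorem 3.2 (Replay).** *On every instance,*
$$\mathbb E\,\mathrm{TV}(\widehat Q,Q)\le\sqrt{\mathbb E\,e^{CD_X(T)}/n}.$$

We always have $D_X(T)\le3T^{1/3}$. The gain arises because subsampling blurs a count $a$ by about $\sqrt a$, the scale of its own sampling noise, and introduces no bias.

## 4 Finite Sample Algorithm

For a batched procedure define the penalized objective
$$
\Phi_Q(A)=J(A)+\Big(\frac{M(A)}\alpha-1\Big)_++\Big(\frac{\bar\tau(A)}B-1\Big)_+ .
$$
Let $\Phi_{\widehat Q}$ be the same expression with expectations under $\widehat Q$.

> **Algorithm 1: CPQ by replay**
>
> **Input:** $2n$ labelled pairs, the oracle, parameters $\alpha,B,\lambda$, a horizon $T$, and a tolerance $\eta\ge0$.
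>
> **Learning module.** Form $\widehat Q$ from the first $n$ pairs. Find a batched $\widehat A$ that minimizes $\Phi_{\widehat Q}$ to within $\eta$, in expectation over any randomness of the optimizer.
>
> **Calibration module.** Run $\widehat A$ independently on the other $n$ pairs and record $(m_i,\tau_i)$. Set
> $$\kappa=\min\Big\{1,\ \frac{\alpha(n+1)}{1+\sum_im_i},\ \frac{B(n+1)}{T+\sum_i\tau_i}\Big\}.$$
>
> **Output:** On a test prompt, run $\widehat A$ with probability $\kappa$. Otherwise abstain without querying.

**Theorem 4.1 (Validity and efficiency).** *Algorithm 1 is valid. On every instance,*
$$
\mathbb E\,\ell\le\mathrm{OPT}+\frac{2B}T+\eta+\frac1\alpha\sqrt{\frac{\mathbb E\,e^{CD_X(T)}}n}.
$$

If both the benchmark and the learning module range over all agreement-based procedures with at most $T$ draws, the same proof removes the term $2B/T$. For fixed $\alpha$ and $\eta=0$, every cap $T=o(\log^3n)$ then gives excess at most $n^{-1/2+o(1)}$.

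**Theorem 4.2 (Running time).** *For $\eta\in(0,1)$, Algorithm 1 has a randomized implementation whose training time and time per test prompt are $\mathrm{poly}(n,1/\alpha,1/\eta)\,e^{O(T^{1/3})}$.*

## 5 Optimality and Comparisons

### 5.1 The Calibration Complexity of CPQ

Our main result shows that Algorithm 1 has the right exponent for every class. The condition on atoms rules out nearly deterministic reference distributions. Generators within the class may still be deterministic.

**Theorem 5.1 (Calibration complexity).** *Let $\rho$ have no atom larger than $1/2$, and let $0<\varepsilon\le2^{-12}$. Then*
$$
c\Big(D_\rho(B/\varepsilon)+\log\frac1\alpha\Big)\ \le\ \log n^*(\rho)\ \le\ C\Big(D_\rho(B/\varepsilon)+\log\frac1\alpha\Big).
$$
*Algorithm 1 attains the upper bound with $T=\lceil4B/\varepsilon\rceil$ and $\eta=\varepsilon/4$, for all $\rho$ at once. The lower bound holds even if the learner knows $\pi$ and the law of $X$ and is exempt from the budget.*

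For fixed $\alpha$, evaluating $D_\rho$ gives the following orders (Appendix A.1).

| Generator class | $\log n^*$ |
|---|---|
| Unrestricted | $(B/\varepsilon)^{1/3}$ |
| $\theta_\rho(t)\asymp t^{-\gamma}$, with $0<\gamma<1$ | $(B/\varepsilon)^{(1-\gamma)/(3-2\gamma)}$ |
| $\theta_\rho(t)\asymp1/t$ | $\log^2(B/\varepsilon)$ |
| At most $k$ answers, with $2\le k\le(B/\varepsilon)^{1/3}$ | $k\log\big(1+B/(\varepsilon k^3)\big)$ |

Inverting the first row shows that the minimax excess over all instances is
$$
\Theta\big(\min\{1,\ B/\log^3n\}\big).
$$
Taking $T$ to be a small multiple of $\log^3n$ and $\eta=1/n$, Theorems 4.1 and 4.2 attain this rate in time polynomial in $n$. When the bound exceeds one, always abstaining suffices.

For fixed $\rho$ as in the theorem, $n^*(\rho)$ is polynomial in $B$, $1/\varepsilon$ and $1/\alpha$ if and only if $\sum_t\theta_\rho(t)<\infty$.

### 5.2 Comparison with Threshold Rules

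A small family of procedures is cheap to calibrate. The next result shows how much such a restriction can lose.

**Proposition 5.2.** *Fix $\alpha$, let $\lambda=\infty$, and let $B\to\infty$. For every family of at most $\exp(\exp(cB^{1/3}))$ procedures, there is an instance with $\mathrm{OPT}\le\sqrt\alpha+o(1)$ on which every mixture from the family with miscoverage at most $\alpha$ abstains with probability at least $1-\sqrt\alpha-o(1)$.*

Under a cap of $L$ draws, the two thresholds in [1] generate only $\mathrm{poly}(L)$ distinct procedures, and calibration produces a mixture of them. The proposition therefore applies to that algorithm even with $L=2^B$ and arbitrarily much calibration data.

## 6 Extended Related Works

**Patterns and profiles.** The exponent $1/3$ is familiar from the compression of patterns. Orlitsky, Santhanam and Zhang [6] proved a lower bound of that order for the redundancy. Acharya et al. [7] and Tang [8] proved upper bounds within logarithmic factors. Grouping multiplicities on a square-root scale, and constructing many distinguishable profile laws, are ideas from this literature. Our problem requires a weighted bound for sampling without replacement, and a packing that matches it for every missing mass curve.

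**Statistical tools.** Replay is a U-statistic [9]. The calibration module uses the averaging argument behind conformal e-values [10]. Lemma A.2 combines a finite-difference expansion in the style of Roos [11] with the maximal-determinant argument for barycentric spanners [12]. Random labelling is the usual no-free-lunch device, adapted here to the two constraints.

**Computation.** We use the permanent approximation of Jerrum, Sinclair and Vigoda [13]. The recursive estimator in Appendix A.5 is a multilevel fixed-point scheme of the kind developed for Bellman equations in [14]. We prove the error bound that we need.

## 7 Conclusion and Limitations

The jointly optimal agreement-based procedure can be learned for an arbitrarily wrong generator, with finite-sample validity. The logarithm of the required calibration size is determined, up to universal constants, by the generator's missing mass curve.

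The constants are large, so the lower bound describes scaling and says little about budgets of a few dozen draws at moderate accuracy. It is also a worst case over true labels, and structured errors may be cheaper to learn. We assume that equality of answers is observed exactly, and the benchmark does not use verifier scores or prompt features. Offline queries are not charged to $B$. For restricted classes, our running time need not be polynomial in the smaller sample size. We report no experiments.

## A Proofs

### A.1 Properties of the Missing Mass Functional

Put $\Lambda_\rho(s)=s\rho_{\rm c}+\sum_y\log(1+s\rho_y)$. We omit the subscript $\rho$ when it is clear.

**Lemma A.1.**

(a) $\Lambda(s)\le V(s)\le2\Lambda(s)$.

(b) $V(s)/s$ is nonincreasing, $U(s)\le V(s)\le s$, and $V(s)\ge\log s$.

(c) For $T,K\ge1$, we have $\log T\le D(T)\le3T^{1/3}$ and $D(T)\le D(KT)\le\sqrt K\,D(T)$.

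*Proof.* An atom of mass $q$ contributes $\sum_{t\le s}(1-(1-q)^t)/t$ to $V(s)$. Its derivative in $q$ is $(1-(1-q)^s)/q$, which lies between $s/(1+sq)$ and $2s/(1+sq)$. The nonatomic part contributes $s\rho_{\rm c}$. Integrating proves (a).

Since $\theta$ is nonincreasing, so are its running average $U(t)/t$ and the next running average $V(s)/s$. Together with $1\le U(t)\le t$, this gives (b).

For (c), use $\sqrt{T/s}\ge\log(T/s)$ for the lower bound and $s=\lceil T^{1/3}\rceil$ for the upper bound. The scaling inequalities follow from the definition. ∎

**The examples.** In the first three rows of the table, $V(s)$ has order $s$, $s^{1-\gamma}$ and $\log^2(1+s)$ respectively. Minimizing over $s$ gives the entries.

In the last row, $\rho$ is uniform on $k$ points and $\Lambda(s)=k\log(1+s/k)$. Taking $s=\lceil T/k^2\rceil$ gives the upper bound. For the lower bound, write $\sqrt{T/s}=ku$ and use $u+\log(1+z/u^2)\ge\log(1+z)$ with $z=T/k^3$.

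If $\sum_t\theta(t)<\infty$, then $U$ is bounded and $D(T)=O(\log T)$. Otherwise $V(s)/\log s\to\infty$. Separating the cases $s\le\sqrt T$ and $s>\sqrt T$ then gives $D(T)/\log T\to\infty$.

### A.2 Proof of Theorem 3.1

Let $\xi$ be uniform on $(0,T)$ and independent of everything else. The procedure $A'$ simulates $A$. At time $t_{i-1}$, it returns the output of $A$ if $A$ has already stopped. Otherwise it draws the next batch if $\xi>t_i$, and abstains if $\xi\le t_i$. Clearly $M(A')\le M(A)$.

Condition on the stopping time $\tau$ of $A$. If $\tau\in(t_{i-1},t_i]$, the expected number of draws of $A'$ is
$$
\sum_{l\le i}\Big(1-\frac{t_l}T\Big)(t_l-t_{l-1})\le t_i-\frac{t_i^2}{2T}\le t_{i-1}+1\le\tau.
$$
The probability of a forced abstention is $t_i/T\le2\tau/T$. The bounds $\tau$ and $2\tau/T$ also hold when $\tau=0$ or $\tau>T$. A forced abstention increases the loss by at most one, which proves the three inequalities.

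For a nonfinal step with $t_{i-1}\ge1$, we have $t_i-t_{i-1}\ge t_{i-1}^2/(2T)$ and $t_i\le3t_{i-1}$. Hence $1/t_{i-1}-1/t_i\ge1/(6T)$. Summing gives the count. ∎

### A.3 Proof of Theorem 3.2

We first dominate all subsampling laws by one measure of small mass, and then apply a variance bound.

**Lemma A.2.** *For integers $j,k\ge1$, there is a nonnegative measure $G_{j,k}$ on multisets, of mass at most $S(k)=Ce^{k^{1/4}}$, with the following property. For all integers $a_1,\dots,a_k\in[j^2,j^2+2j]$, it dominates pointwise the law of the multiset of $k$ independent variables with laws $\mathrm{Bin}(a_i,1/2)$.*

*Proof.* Identify sequences with their generating functions, so that $\mathrm{Bin}(a,1/2)$ is $b_a=((1+z)/2)^a$. For $0\le i\le2j$,
$$
b_{j^2+i}=\sum_{r=0}^{2j}\binom irf_r,\qquad f_r=\Big(\frac{z-1}2\Big)^rb_{j^2}.
$$
By unimodality, $\|\frac{z-1}2b_l\|_1$ equals the largest coefficient of $b_l$, which is at most $(l+1)^{-1/2}$. For $r\ge1$, write $f_r$ as a product of $r$ such factors, with $l=\lfloor j^2/r\rfloor$, and one probability generating function. This gives $\|f_r\|_1\le(\sqrt r/j)^r$. Also $\binom ir\le(2ej/r)^r$.

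Let $d=120+\lceil\log_2k\rceil$. With absolute values taken coefficientwise, set
$$\psi=\sum_{d\le r\le2j}(2ej/r)^r|f_r|.$$
Then $\|\psi\|_1\le\sum_{r\ge d}(2e/\sqrt r)^r\le2^{1-d}\le1/(2k)$. Define
$$g_{j^2+i}=\sum_{r<d}\binom irf_r+\psi.$$
We have $b_a\le g_a\le b_a+2\psi$, so $\|g_a\|_1\le1+1/k$. All the $g_a$ lie in one linear space of dimension at most $d+1$.

Push $g_{a_1}\otimes\dots\otimes g_{a_k}$ forward to multisets. The resulting measure dominates the required law and has mass at most $e$. It is symmetric and multilinear in its $k$ arguments. These finitely many measures therefore span a space of dimension at most $\binom{k+d}d\le(k+1)^d$.

Choose from among them a basis whose determinant has maximal absolute value. By Cramér's rule, every member has coefficients in $[-1,1]$ in this basis. The basis measures are nonnegative, so their sum dominates every member. Its mass is at most $e(k+1)^d=e^{O(\log^2(k+1))}\le Ce^{k^{1/4}}$. ∎

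For a pool with label counts $a=(a_y)$ summing to $2T$, let $P_a$ be the law of the profile of a uniformly random half.

**Lemma A.3.** *For every $h>0$, there is a nonnegative measure $G_h$ on profiles, of mass at most $(2T+1)e^{C_0h}$ with $C_0$ universal, such that for every pool*
$$P_a\le G_h\cdot\prod_y(1+a_y/h^2).$$

*Proof.* Keep each pool entry independently with probability $1/2$. Exactly $T$ entries are kept with probability at least $1/(2T+1)$, and they then form a uniform half. Thus $P_a$ is at most $2T+1$ times the profile law under this thinning.

Let $k_j$ count the labels with $a_y\in[j^2,j^2+2j]$, and let $G_{j,0}$ be the unit mass on the empty multiset. The thinned law is dominated by the image $G_{\mathbf k}$ of $\bigotimes_jG_{j,k_j}$ under the map that merges the multisets and deletes zeros. Define
$$
G_h=(2T+1)\sum_{\mathbf k}G_{\mathbf k}\prod_j(1+j^2/h^2)^{-k_j},
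$$
where the sum is over all finitely supported sequences $\mathbf k$. The required domination holds because $j^2\le a_y$ for each label counted by $k_j$.

The mass of $G_h$ is at most $(2T+1)\prod_{j\ge1}F(j/h)$, where
$$F(u)=1+\sum_{k\ge1}S(k)(1+u^2)^{-k}.$$
Since $F$ decreases, $\sum_j\log F(j/h)\le h\int_0^\infty\log F(u)\,du$. It remains to show that this integral is finite.

For $u\ge1$, we have $F(u)-1\le u^{-2}\sum_kS(k)2^{1-k}=O(u^{-2})$. For $u\le1$, use $(1+u^2)^{-k}\le e^{-ku^2/2}$ and Young's inequality $k^{1/4}\le ku^2/4+u^{-2/3}$. They give
$$F(u)\le1+Cu^{-2}\exp(u^{-2/3}).$$
Hence $\log F$ is integrable at both ends. ∎

*Proof of the theorem.* Put $h_s=\sqrt{T/s}$ and
$$G=\sum_{s\ge1}s^{-2}e^{-C_0h_s}G_{h_s}.$$
This measure has mass at most $2(2T+1)$. For a marked pattern $\omega$ with profile $\varphi$, let $\widetilde G(\omega)$ be $G(\varphi)$ divided by the number of patterns with profile $\varphi$. A pattern has at most $T+1$ markings, so $\|\widetilde G\|_1\le2(2T+1)(T+1)$.

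Consider the first calibration prompt $X$, with pool counts $a$, and let $s=s(X)$ attain $D_X(T)$. Patterns with the same profile are equally likely under random ordering. Lemma A.3 therefore gives
$$
K_1(\omega)\le W\,\widetilde G(\omega),\qquad W=s^2e^{C_0h_s}\prod_y(1+a_y/h_s^2).
$$
For a finite set $I$ of distinct labels, the multinomial moments satisfy $\mathbb E[\prod_{y\in I}a_y\mid X]\le\prod_{y\in I}2T\pi(y\mid X)$. Expanding the product and applying Lemma A.1 yields
$$
\mathbb E[W\mid X]\le s^2e^{C_0h_s}\prod_y\big(1+2s\,\pi(y\mid X)\big)\le e^{(C_0+4)D_X(T)}.
$$

The $K_i$ are i.i.d. with mean $Q$, because a random ordered half of an i.i.d. sample is again i.i.d. By Cauchy–Schwarz and $\sum_\omega K_1(\omega)=1$,
$$
\mathbb E\|\widehat Q-Q\|_1\le\sum_\omega\sqrt{\frac{\mathbb EK_1(\omega)^2}n}\le\sum_\omega\sqrt{\frac{\widetilde G(\omega)\,\mathbb E[WK_1(\omega)]}n}\le\sqrt{\frac{\|\widetilde G\|_1\,\mathbb EW}n}.
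$$
The polynomial factor in $T$ is absorbed because $2\le T\le e^{D_X(T)}$. ∎

### A.4 Proof of Theorem 4.1

**Validity.** Condition on $\widehat A$. Let $(m_{n+1},\tau_{n+1})$ be the result that it would produce on the test pair. The $n+1$ results are i.i.d., and $m_{n+1}\le1$. With the convention $0/0=0$, symmetry gives
$$
\mathbb E[\kappa m_{n+1}]\le\alpha(n+1)\,\mathbb E\frac{m_{n+1}}{\sum_{i\le n+1}m_i}\le\alpha.
$$
The same argument with $\tau_{n+1}\le T$ gives $\mathbb E[\kappa\tau_{n+1}]\le B$.

**Efficiency.** Given the calibration data, the expected loss is at most $J(\widehat A)+1-\kappa$. Since $1-1/z\le z-1$ for $z\ge1$,
$$
1-\kappa\le\Big(\frac{1+\sum_im_i}{\alpha(n+1)}-1\Big)_++\Big(\frac{T+\sum_i\tau_i}{B(n+1)}-1\Big)_+ .
$$
Bounding the deviations of the two sample means by their standard deviations gives
$$\mathbb E\,\ell\le\mathbb E\,\Phi_Q(\widehat A)+\frac{4T}{\alpha\sqrt n}.$$

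For a batched procedure, $\ell$ and $\tau$ lie in $[0,T]$ and $m$ lies in $[0,1]$. Hence, uniformly over such procedures,
$$|\Phi_Q-\Phi_{\widehat Q}|\le(3T/\alpha)\,\mathrm{TV}(\widehat Q,Q).$$
By Theorem 3.1, the minimum of $\Phi_Q$ over them is at most $\mathrm{OPT}+2B/T$. Therefore
$$
\mathbb E\,\ell\le\mathrm{OPT}+\frac{2B}T+\eta+\frac{6T}\alpha\,\mathbb E\,\mathrm{TV}(\widehat Q,Q)+\frac{4T}{\alpha\sqrt n}.
$$
Apply Theorem 3.2 and absorb the factors of $T$ as before. ∎

### A.5 Proof of Theorem 4.2

It suffices to minimize $\Phi_{\widehat Q}$ within $O(\eta)$ and then rescale $\eta$. Here "polynomial" refers to $n,T,1/\alpha,1/\eta$, and procedures are evaluated under $\widehat Q$.

**Removing the penalties.** We have $\Phi_{\widehat Q}(A)=\max_{\mu,\nu\in[0,1]}L_{\mu,\nu}(A)$, where
$$L_{\mu,\nu}=J+\mu(M/\alpha-1)+\nu(\bar\tau/B-1).$$
This function is $O(T/\alpha)$-Lipschitz in $(\mu,\nu)$. Suppose that for each point of a net of mesh $\eta\alpha/T$ we find a batched procedure minimizing $L_{\mu,\nu}$ within $O(\eta)$. By the minimax theorem, the best mixture of these procedures has penalized objective at most
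$$\max_{\mu,\nu}\min_AL_{\mu,\nu}(A)+O(\eta)\le\min_A\Phi_{\widehat Q}(A)+O(\eta).$$
Polynomially many simulations of $\widehat Q$ estimate the triples $(J,M/\alpha,\bar\tau/B)$ of all listed procedures, with expected maximal error $\eta$. A linear program then finds a suitable mixture. We may therefore fix $(\mu,\nu)$.

**A stopping problem on profiles.** The probability of a marked pattern depends only on its profile and the size of the marked block. Thus the profile is a Markov chain with respect to the observed history. Up to an additive constant, minimizing $L_{\mu,\nu}$ means stopping this chain at a grid time, with cost
$$
\chi=\frac{\nu t}B+\min\Big\{1,\ \frac\mu\alpha+\sum_i\min\Big(0,\frac1\lambda-\frac{\mu r_i}\alpha\Big)\Big\}\in[0,T+1].
$$
Here $r_i$ is the conditional probability that block $i$ equals $Y$.

For a pool $a$, a pattern of $t$ draws with block sizes $b_i$ has probability
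$$\frac1{(2T)_t}\sum_\iota\prod_i(a_{\iota(i)})_{b_i}.$$
The sum is over injections from blocks to pool labels, and $(a)_b$ is a falling factorial. After padding with rows of ones, this is a known multiple of a nonnegative permanent of order at most $2T$. Marking block $i$ restricts $\iota(i)$ to the true label and preserves this form.

By [13], the permanent of a nonnegative matrix can be approximated within a factor $1\pm\zeta$, with failure probability $\zeta'$, in time polynomial in the input size, $1/\zeta$ and $\log(1/\zeta')$. Only $ne^{O(T)}$ permanents can arise. By a union bound, a single random seed of polynomial length makes all of them accurate with probability at least $1-\zeta$.

Fix the seed and normalize the transition estimates. We obtain a Markov chain and stopping costs, computable in polynomial time, with one-step total variation error $O(\zeta)$ and cost error $O(\zeta/\alpha)$. The value of every procedure changes by $O(\zeta T^2/\alpha)$. Take $\zeta=\eta\alpha/T^2$. An unsuccessful seed also contributes only $O(\eta)$ in expectation. At states of estimated probability zero, we abstain.

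**Late states.** Rescale $\chi$ to $[0,1]$ and view the chain at grid times. Its value function satisfies $v(z)=\min\{\chi(z),\mathbb Ev(z')\}$, where $z'$ is the next state, and $v=\chi$ at time $T$. Let $t_*\le3T^{2/3}$ be the first grid time that is at least $T^{2/3}$. By Theorem 3.1, only $H=O(T^{1/3})$ stages follow it.

Define random estimates of $v$ as follows. Set $v_0=0$. For $l\ge1$, set $v_l=\chi$ at time $T$. At earlier times set $v_l=\min\{\chi,\Gamma_l\}$, where
$$
\Gamma_l(z)=\sum_{i=1}^{l-1}\Big[\text{mean of }16^{l-i}\text{ independent copies of }v_i(z')-v_{i-1}(z')\Big].
$$
Each copy uses its own draw of $z'$ and fresh recursive calls. The expectations telescope to $\mathbb E\Gamma_l(z)=\mathbb Ev_{l-1}(z')$.

We claim that the $L^2$ error of $v_l$ is at most $5^h2^{-l}$ when $h$ stages remain. This is clear if $h=0$ or $l=0$. Otherwise, adding the bias and the standard deviations and using induction on $h$ gives
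$$
\|\Gamma_l(z)-\mathbb Ev(z')\|_2\le5^{h-1}\Big(2\cdot2^{-l}+\sum_{i=1}^{l-1}4^{-(l-i)}\cdot3\cdot2^{-i}\Big)\le5^h2^{-l}.
$$
Taking the minimum with $\chi$ does not increase the error, which proves the claim.

A second induction, on $l$, bounds the number of recursive calls by $100^l$. Choosing $l=O(H+\log(T/\eta))$ gives error at most $\eta/(T+1)^2$, in polynomial time multiplied by $e^{O(T^{1/3})}$.

**Early states.** There are $e^{O(\sqrt{t_*})}=e^{O(T^{1/3})}$ profiles of size at most $t_*$. Estimate $v$ at every profile of size $t_*$ and apply backward recursion. Averages and minima with $\chi$ do not increase the largest expected absolute error.

The procedure computes a fresh estimate of the continuation value at each grid state that it visits. It stops if $\chi$ is at most this estimate. Each decision loses at most the expected absolute estimation error. There are at most $T+1$ decisions, so the total loss in the original scale is at most $\eta$. ∎

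### A.6 Proof of Theorem 5.1

**Upper bound.** On $\mathcal I(\rho)$ we have $D_X\le D_\rho$. With the stated $T$ and $\eta$, Theorem 4.1 gives excess at most $\varepsilon$ once $n\ge16e^{CD_\rho(T)}/(\alpha\varepsilon)^2$. Lemma A.1(c) gives $D_\rho(T)\le3D_\rho(B/\varepsilon)$ and $\log(1/\varepsilon)\le D_\rho(B/\varepsilon)$. This proves the upper bound.

For the lower bound, we first construct many generators that can be told apart from their patterns.

**Lemma A.4 (Packing).** *Let $\rho$ have no atom larger than $1/2$, and let $T\ge32$ be an integer. There are $N\ge e^{D_\rho(T)/64}$ distributions $\pi_1,\dots,\pi_N$ on a set $\{0,\dots,k\}$ such that:*

*(i) $U_{\pi_j}\le U_\rho$ and $1/64\le1-\pi_j(0)\le1/4$ for every $j$.*

*(ii) There is a decoder that sees only the pattern of $L=10^5T$ draws, with the following guarantee. Under each $\pi_j$, with probability at least $1-e^{-2D_\rho(T)}$, it outputs $j$ and the unique largest block is label $0$.*

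*Proof.* Let $s\ge4$ be the least integer with $sV_\rho(s)^2\ge T$, and write $V=V_\rho(s)$. Then $D_\rho(T)\le2V$. Also $sV^2\le2T$. For $s=4$ this follows from $V\le4$. For $s>4$ it follows from minimality, Lemma A.1(b) and $(5/4)^3<2$.

*Coarsening.* Make each atom of mass at least $1/s$ a cell. From the remainder, cut cells of mass in $[1/s,2/s]$ until at most $1/s$ is left. Let $q_0\ge\dots\ge q_k$ be the cell masses. They lie in $[1/s,1/2]$, so $\sum_{i\ge1}q_i\ge1/4$. Put
$$R=\sum_{i=1}^k\log(1+sq_i)\ge\log(1+s/4)\ge\log2.$$
We have $z\le2\log(1+z)$ on $[1,2]$, and $\log(1+sq_0)\le\log(1+s/2)\le2R$. Therefore
$$\Lambda_\rho(s)\le1+2\sum_{i=0}^k\log(1+sq_i)\le8R.$$
Lemma A.1(a) now gives $D_\rho(T)\le32R$. Each cell is hit in $s$ draws with probability at least $1/2$, so $k\le2U_\rho(s)\le2V$.

*The family.* For $v$ in the box $\prod_{i=1}^k[\sqrt{q_i}/4,\sqrt{q_i}/2]$, define
$$\pi_v(i)=v_i^2\quad(1\le i\le k),\qquad\pi_v(0)=1-\|v\|^2.$$
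To obtain $\pi_v$ from $\rho$, collapse each cell to a point, add the leftover mass to cell $0$, and then move mass from smaller cells to cell $0$. Merging values cannot increase $U$. Neither can the last operation, by concavity of $q\mapsto1-(1-q)^t$. Since $1/64\le\|v\|^2\le1/4$, every $\pi_v$ satisfies (i).

Let $r=1/(24\sqrt{sk})$. Choose a maximal set of $N$ points in the box whose pairwise Euclidean distances exceed $r$ under every permutation of coordinates. By maximality, the box is covered by $Nk!$ balls of radius $r$. Each ball has volume at most $(2\pi er^2/k)^{k/2}$, and $k!\le k^k$. Comparing volumes and using $sq_i\ge1$ gives
$$
N\ge\prod_{i=1}^k\frac{6\sqrt{sq_i}}{\sqrt{2\pi e}}\ge\prod_{i=1}^k\sqrt{2sq_i}\ge e^{R/2}\ge e^{D_\rho(T)/64}.
$$

*Decoding.* Let $\widehat\pi$ be the empirical law of $L$ draws from $\pi_j$. Agrawal [15] proves that, on an alphabet of size $k+1$,
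$$\mathbb E\,e^{t\,\mathrm{KL}(\widehat\pi\|\pi_j)}\le(1-t/L)^{-k}\qquad(0\le t<L).$$
Take $t=L/2$ and use $\mathrm{KL}(\widehat\pi\|\pi_j)\ge\|\sqrt{\widehat\pi}-\sqrt{\pi_j}\|_2^2$. Since $k\le2V$ and $T\ge sV^2/2$,
$$
\Pr\big(\|\sqrt{\widehat\pi}-\sqrt{\pi_j}\|_2\ge r/2\big)\le2^ke^{-Lr^2/8}\le\exp\Big(2V\log2-\frac{10^5V}{18432}\Big)\le e^{-4V}\le e^{-2D_\rho(T)}.
$$
The pattern determines the sorted vector $\sqrt{\widehat\pi}$. Sorting does not increase Euclidean distance, and the sorted vectors $\sqrt{\pi_j}$ are more than $r$ apart. Outside the displayed event, the nearest one therefore identifies $j$. In that case also $\sqrt{\widehat\pi(0)}\ge\sqrt3/2-1/96$, so $\widehat\pi(0)>1/2$. ∎

Below, $\bot$ is a label that the oracle never produces.

**Dependence on $\alpha$.** Take one prompt, on which the oracle always returns $0$. This oracle is allowed in every class. If $Y=0$ surely, then $\mathrm{OPT}\le1/2$. A learner with excess at most $\varepsilon$ must therefore avoid abstaining with probability at least $1/2-\varepsilon$.

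Now let $Y=\bot$ with probability $1/(n+1)$ and $Y=0$ otherwise. All $n$ calibration labels equal $0$ with probability at least $1/e$. Validity forces $\alpha\ge(1/2-\varepsilon)/(e(n+1))$. Hence
$$n^*+1\ge1/(6\alpha).\tag{1}$$

**Dependence on the missing mass.** Set
$$w=2048\varepsilon\le\tfrac12,\qquad T=\Big\lfloor\frac{B-2}{10^5w}\Big\rfloor,\qquad\beta=1-\frac1\lambda\ge\tfrac12.$$
Assume for now that $T\ge32$ and that $\delta:=e^{-2D_\rho(T)}\le\alpha$. Note that $\delta\le T^{-2}\le2^{-10}$.

Take the packing from Lemma A.4. For $\sigma\in\{0,1\}^N$, define an instance in $\mathcal I(\rho)$ as follows.

- With probability $1-w$, the prompt is $X=0$. The oracle returns $0$, and $Y$ is uniform on $\{0,\bot\}$.
- With probability $w/N$ each, the prompt is $X=j\in\{1,\dots,N\}$. The oracle is $\pi_j$. The label is $0$ if $\sigma_j=1$ and $\bot$ otherwise.

Draw $\sigma$ uniformly at random. Neither the oracle nor the law of $X$ depends on $\sigma$.

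*The learner.* Let $E$ be the event that the test prompt is nonzero and occurs among the $n$ calibration prompts. Then $\Pr(E)\le wn/N$. Outside $E$, the test label is uniform on $\{0,\bot\}$ given everything the learner sees.

Outside $E$, consider the gain $1-\ell$ of each possible output. Abstention has gain $0$. The empty set has gain $1$ and miscoverage $1$. A nonempty set has gain at most $\beta$ and conditional miscoverage at least $1/2$. In every case the gain is at most $2\beta$ times the conditional miscoverage. Validity therefore gives
$$\mathbb E_\sigma\mathbb E[1-\ell]\le2\alpha\beta+wn/N.\tag{2}$$

*The benchmark.* Put
$$g=\Pr(Z_1\ne Z_2),\qquad b=\Pr(Z_1=Z_2\ne0),\qquad m_\sigma=\Pr(Z_1=Z_2\ne Y).$$
On prompt $j$, write $u=1-\pi_j(0)\in[1/64,1/4]$. Two draws differ with probability at least $2u(1-u)\ge3u/2$. They agree on a nonzero label with probability at most $u^2\le u/4$. Consequently,
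$$w/64\le g\le w,\qquad b\le g/6.$$
Also $m_\sigma\ge(1-w)/2\ge\alpha$ and $\mathbb E_\sigma m_\sigma=(1-g+b)/2$.

Consider the following agreement-based procedure, which depends on $\sigma$. It first makes two draws.

- If they agree, it returns that label with probability $(\alpha-\delta g)/m_\sigma\in[0,1]$ and otherwise abstains.
- If they differ, it makes $L$ fresh draws and decodes an index $\widehat j$. It returns the largest fresh block if $\sigma_{\widehat j}=1$ and otherwise abstains.

For every $\sigma$, it uses at most $2+wL\le B$ draws on average. Its miscoverage is at most $(\alpha-\delta g)+\delta g=\alpha$. Thus it is feasible.

The index $\widehat j$ is independent of $\sigma$. By Jensen's inequality, the probability of returning a label, averaged over $\sigma$, is at least
$$
2(\alpha-\delta g)\frac{1-g}{1-g+b}+\frac g2\ \ge\ 2\alpha-2\delta g-b+\frac g2\ \ge\ 2\alpha+\frac g4.
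$$
The first inequality uses $1-g\ge1/2$ and $\alpha\le1/4$. Each returned singleton has gain $\beta$, so
$$\mathbb E_\sigma[1-\mathrm{OPT}]\ge2\alpha\beta+w/512.\tag{3}$$

If $n\le N/1024$, then (2) and (3) give average excess at least $w/1024=2\varepsilon$. Therefore
$$n^*>e^{D_\rho(T)/64}/1024.\tag{4}$$

**Combining the bounds.** If $T<32$, then $B/\varepsilon$ is bounded by a universal constant, because $B-2\ge B/3$. So is $D_\rho(B/\varepsilon)$, and we use (1).

If $T\ge32$, then $B/\varepsilon\le CT$, and so $D_\rho(B/\varepsilon)\le CD_\rho(T)$. When $\alpha<\delta$, we use (1) together with $\log(1/\alpha)>2D_\rho(T)$. When $\alpha\ge\delta$, we use both (1) and (4).

In every case,
$$\log n^*\ge c\big(D_\rho(B/\varepsilon)+\log(1/\alpha)\big)-C.$$
Since $\log n^*\ge\log2$, decreasing $c$ removes the additive constant. The argument never used the learner's budget, and it allowed the learner to know the oracle and the law of $X$. ∎

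### A.7 Proof of Proposition 5.2

Apply Lemma A.4 with nonatomic $\rho$ and $T=\lfloor B/10^5\rfloor$. Then $N\ge e^{c'B^{1/3}}$ for a universal $c'>0$, and the decoding error $\delta$ tends to zero. Choose $c$ so that the given family has at most $e^{\sqrt N}$ members.

Let $X$ be uniform on $\{1,\dots,N\}$, with oracle $\pi_X$. Independently declare each prompt *bad* with probability $\sqrt\alpha$. Set $Y=\bot$ on bad prompts and $Y=0$ elsewhere.

Let $a_j(A)$ be the probability that procedure $A$ does not abstain on prompt $j$, and let $\bar a(A)$ be its average over $j$. These numbers do not depend on the labels, and
$$M(A)\ge\frac1N\sum_ja_j(A)\,\mathbf 1\{j\text{ is bad}\}.$$
By Hoeffding's inequality, a deviation of $N^{-1/4}$ in a given direction has probability at most $e^{-2\sqrt N}$. A union bound therefore yields a labelling with two properties. At most a fraction $\sqrt\alpha+N^{-1/4}$ of the prompts are bad, and every member of the family satisfies
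$$M(A)\ge\sqrt\alpha\,\bar a(A)-N^{-1/4}.$$
This inequality is affine, so it also holds for mixtures. Thus $M\le\alpha$ forces $\bar a\le\sqrt\alpha+o(1)$.

For comparison, consider the procedure that makes $L\le B$ draws and decodes the prompt. It abstains if the decoded prompt is bad and otherwise returns the largest block. Its miscoverage is at most $\delta$, which is below $\alpha$ for large $B$. It abstains with probability at most $\sqrt\alpha+N^{-1/4}+\delta$. Hence $\mathrm{OPT}\le\sqrt\alpha+o(1)$. ∎
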